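\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\APM}{\textup{\textbf{(APM)}}}
\newcommand{\MCM}{\textup{\textbf{(MCM)}}}
\newcommand{\CSM}{\textup{\textbf{(CSM)}}}
\newcommand{\SR}{\textup{\textbf{(SR)}}}

\title{Learning from Label Proportions:\\ The Mutual Contamination Model Certifies Itself}
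\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning from label proportions rest on an invariance across bags. Usually the bags are assumed to share their class-conditional distributions, as in the mutual contamination model (MCM) of Scott and Zhang. This assumption concerns labels that are never seen, and when it fails the learned classifier can be the opposite of the right one. We show that it need not be trusted. Assuming only that each bag is an iid sample from its own arbitrary population, we construct a binary classifier together with a confidence bound on its excess balanced error. The bound is always valid. If the MCM happens to hold, the bound falls below $\alpha$ after $O(\log|\sF|/(\Delta^2\alpha^4))$ bags of any size, where $\Delta$ is the advantage over guessing of the best classifier in $\sF$. This is optimal among guarantees that are uniform in the bag size. No such guarantee exists for the misclassification rate, for three classes, or under covariate shift. If every class has an anchor, however, the MCM can be certified for any number of classes at the parametric rate. The same construction gives a single multiclass rule that is universally consistent under both the MCM and covariate shift.
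\end{abstract}

\section{Introduction}

In learning from label proportions (LLP), instances arrive in bags. The learner is told how many instances of each class a bag contains, but not which ones they are. Scott and Zhang \cite{sz} established a consistent procedure for this problem. They model all bags as mixtures of the same two class-conditional distributions, so that a pair of bags is a mutual contamination model (MCM), and they measure performance by the balanced error rate (BER).

Real bags are precincts, images or patients, and they may differ in more than their class proportions. The association between features and labels across bags can then be the reverse of the association across instances. This is the ecological fallacy \cite{freedman}. The assumption that rules it out is a statement about hidden labels. A user therefore has a consistency theorem, but no evidence that its conclusion holds for the data at hand.

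We show that the bags can supply this evidence. We give every bag its own arbitrary population, and we require the learner to output a classifier and a bound on its excess risk that is valid for all populations. Our main result is that this bound can tend to zero under the MCM, at a rate that does not depend on the bag size (Theorem \ref{thm:main}). The rate is $N^{-1/4}$ for $N$ bags, and it is optimal (Theorem \ref{thm:lower}). The three choices made in \cite{sz}, namely two classes, the MCM and the BER, are each essential (Theorem \ref{thm:imposs}), although anchors lift the restrictions on the classes and the loss (Theorem \ref{thm:anchor}). Finally, we obtain a training criterion that is consistent under either of the two standard invariances, without being told which one holds (Theorems \ref{thm:oracle} and \ref{thm:consist}).

{\bf Related Work.}
Shared class-conditional distributions are the ``constancy'' assumption of ecological regression \cite{goodman}. They underlie \cite{quadrianto,sz} and the multiclass theory of \cite{zws}. Sharper rates are known when all instances are iid \cite{easy,li,applebaum}, which is a special case. Another family of methods fits one posterior for all bags to the observed counts \cite{kuck,yu,ma}. Its best known member, proportion matching, can fail under the MCM \cite{sz}. We know of no earlier rule that has been proved consistent under both invariances.

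The closest work on checking the assumption is recent. Oliveira and Saporito \cite{oliveira} prove finite-sample coverage guarantees from label proportions under constancy. They also test whether known groups of bags differ, assuming constancy within each group. McCartan and Kuriwaki \cite{mccartan} give a sensitivity analysis and a test of the form of the bag-level regression. Such tests can refute the model, but passing them does not bound the error. Bounds that use no invariance go back to Duncan and Davis \cite{duncan} and can be narrowed under further assumptions \cite{jiang}. In general they do not shrink to zero as bags accumulate.

We borrow several ideas. Identity \eqref{eq:identity} is the variance components formula for aggregate data \cite{steelholt,sth}. That the variance of the counts carries information is also familiar from parametric ecological models \cite{wakefield}. Asking for validity always, and for usefulness under a model, follows the testable learning framework of Rubinfeld and Vasilyan \cite{rv}. The immunity of the BER to mutual contamination is due to Menon et al.\ \cite{menon}. One lower bound ends with the standard second moment calculation for a spiked covariance \cite{berthet}.

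{\bf Notation.}
The feature space is $\sX$ and the label set $\sY$ has $L\ge2$ elements. When $L=2$ we take $\sY=\{-1,+1\}$. We write $Qg=\int g\,dQ$, and $\one_y$ for the indicator that the label is $y$. A distribution $P$ on $\sX\times\sY$ has class probabilities $p_y$ and class-conditional distributions $P_y$, and $p_{\min}=\min_y p_y$. A binary classifier is a function $f:\sX\to[0,1]$, read as the probability of predicting $+1$. Its \emph{advantage} and BER are
\[
\Delta(f):=P_+f-P_-f,\qquad \sE_P(f):=\tfrac12P_+(1-f)+\tfrac12P_-f=\tfrac12(1-\Delta(f)).
\]
This covers the 0-1 loss and bounded symmetric losses such as the sigmoid. For $L>2$, the BER is the average of the $L$ class-wise error rates. Vectors carry the Euclidean norm and matrices the operator norm. Unless stated otherwise, constants $C$ and those implicit in $O(\cdot)$ depend only on $L$ and $p_{\min}$. They never depend on the bag sizes.

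\section{Bags from Arbitrary Populations}

There are $N$ bags, of sizes $n_i\ge2$. Our only standing assumption on their distribution is the following.
\begin{description}
\item[(APM)] In the \emph{arbitrary population model}, the bags are independent, and bag $i$ consists of $n_i$ iid draws $(X_{ij},Y_{ij})$ from a distribution $Q_i$ on $\sX\times\sY$.
\end{description}
The learner sees the $X_{ij}$ and the vector $\widehat\gamma_i$ of empirical label proportions of each bag. We write $\gamma_i=\bbE\widehat\gamma_i$. Performance is measured on the \emph{pooled distribution} $P:=\frac1N\sum_iQ_i$, for which we suppose $p_{\min}>0$. Random populations are handled by conditioning on them.

The two standard invariances are special cases. The learner is never told that either one holds.
\begin{description}
\item[(MCM)] Every $Q_i$ has the same class-conditional distributions.
\item[(CSM)] In the \emph{covariate shift model}, every $Q_i$ has the same conditional distribution of $Y$ given $X$.
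\end{description}
Given the $\gamma_i$, the conditionally independent instance model of \cite{sz} is \APM{} together with \MCM. Some assumption on sampling within bags is unavoidable, because permuting the labels inside a bag does not change the data.

\subsection{Bag Means Are Never Underdispersed}

Call a function \emph{additive} if it has the form $g(x,y)=\phi(x)-b_y$. Its mean $\bar g_i$ over bag $i$ is observed. Define
\[
\Phat g:=\frac1N\sum_{i=1}^N\bar g_i,\qquad
\Shat(g):=\frac1N\sum_{i=1}^Nn_i\bar g_i^{\,2},\qquad
K(g):=\frac1N\sum_{i=1}^Nn_i(Q_ig)^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:identity}
\bbE\,\Shat(g)=Pg^2+\frac1N\sum_{i=1}^N(n_i-1)(Q_ig)^2\ \ge\ Pg^2 .
\end{equation}
The quantity $Pg^2$ contains the instance-level product $\phi(X)b_Y$, which is hidden. Differences between the populations can bias $\Shat(g)$ by an amount of the order of the bag size, but only upward.

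As an example, let $\sX=\sY=\{\pm1\}$ and
\[
Q_i(x,y)=\tfrac14\big(1+t_iy+\tfrac14t_ix+zxy\big),
\]
where $t_i=\pm\frac14$ in equal numbers. If $z=\frac14$, then \MCM{} holds and the best prediction is $x$. If $z=-\frac14$, the best prediction is $-x$. Every expected bag mean is the same in the two cases. But for $g=x-y/4$, the mean of $\Shat(g)$ is $15/16$ in the first case and $19/16$ in the second, for every bag size. By \eqref{eq:identity}, no choice of populations with the second pooled distribution can bring it back down.

\subsection{A Confidence Set for the Labeled Distribution}

Let $\sF$ be a finite class of functions $\sX\to[0,1]$ that is closed under $f\mapsto1-f$. Infinite classes are treated in Appendix \ref{app:infinite}. Let $\delta\in(0,\frac12]$, assume $\log(|\sF|/\delta)\le N$, and set
\[
\eps:=c_L\sqrt{\frac{\log(|\sF|/\delta)}{N}},
\]
where $c_L$ is a sufficiently large constant depending only on $L$. We use the additive functions
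\begin{equation}\label{eq:short}
g(x,y)=\phi(x)-b_y,\qquad \phi=\sum_{j=1}^{L+1}a_jf_j,\qquad f_j\in\sF,\quad a\in\R^{L+1},\quad b\in\R^L,
\end{equation}
and the set $\Psi:=\{f,\ ff',\ \one_y\ :\ f,f'\in\sF,\ y\in\sY\}$.

\begin{defn}\label{def:set}
Let $\sC$ be the set of distributions $P'$ on $\sX\times\sY$, with positive class probabilities, such that $|P'\psi-\Phat\psi|\le\eps$ for all $\psi\in\Psi$, and
\[
P'g^2\le\Shat(g)+\eps(\|a\|^2+\|b\|^2)\qquad\text{for all $g$ as in \eqref{eq:short}.}
\]
\end{defn}

The set $\sC$ is a function of the observed data. For $P'\in\sC$, write $D_y(\phi):=(P'-P)(\phi\one_y)$.

\begin{prop}\label{prop:set}
Under \APM, there is an event $\Omega$ of probability at least $1-\delta$ on which $P\in\sC$ and the following holds. For all $P'\in\sC$, all $\psi\in\Psi$, and all $g$ as in \eqref{eq:short}, we have $|(P'-P)\psi|\le2\eps$ and
\begin{equation}\label{eq:master}
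\sum_yb_yD_y(\phi)\ \ge\ -K(g)-(L+2)\,\eps\,(\|a\|^2+\|b\|^2).
\end{equation}
\end{prop}

Thus each additive function that has mean zero in every population constrains $\sC$. Under \MCM{} there is one such function for every $\phi$, obtained by taking $b_y=P_y\phi$. In general we define the \emph{misfit}
\[
\omega:=\max_{f\in\sF}\ \frac1N\sum_{i=1}^Nn_i\Big(Q_if-\sum_y\gamma_{iy}P_yf\Big)^2,
\]
which is zero under \MCM. Since $\sqrt K$ is a seminorm, \eqref{eq:master} gives
\begin{equation}\label{eq:mcm}
\sum_y(P_y\phi)\,D_y(\phi)\ \ge\ -C(\eps+\omega)\|a\|^2 .
\end{equation}

\section{Certified Learning from Label Proportions}

\begin{defn}
A \emph{certified learner} of level $\delta$ maps the observed bags, possibly at random, to a classifier $\fhat$ and a number $U$ such that, for all populations $Q_1,\dots,Q_N$,
\[
\bbP\Big(\sE_P(\fhat)-\min_{f\in\sF}\sE_P(f)\le U\Big)\ge1-\delta .
\]
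The same definition applies with another risk in place of the BER.
\end{defn}

The value $U=1$ is always allowed. The question is how small $U$ can be when the populations are well behaved.

\subsection{Certifying the Balanced Error Rate}

Let $L=2$. We choose the classifier with the smallest worst-case regret over the confidence set:
\begin{equation}\label{eq:learner}
U(f):=\sup_{P'\in\sC}\ \max_{f'\in\sF}\big[\sE_{P'}(f)-\sE_{P'}(f')\big],\qquad
\fhat\in\operatorname*{arg\,min}_{f\in\sF}U(f),\qquad U:=U(\fhat).
\end{equation}
If $\sC$ is empty, return any classifier and $U=1$. Let $\Delta_*:=\max_{f\in\sF}\Delta(f)$. Our main result is the following.

\begin{thm}\label{thm:main}
The rule \eqref{eq:learner} is a certified learner of level $\delta$. Under \APM, if $\Delta_*>0$, then with probability at least $1-\delta$,
\[
\sE_P(\fhat)-\min_{f\in\sF}\sE_P(f)\ \le\ U\ \le\ C\sqrt{\frac{\eps+\omega}{\Delta_*}} .
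\]
In particular, under \MCM, for all bag sizes and all label proportions, with the same probability,
\begin{equation}\label{eq:rate}
U\le C\left(\frac{\log(|\sF|/\delta)}{N\Delta_*^2}\right)^{1/4}.
\end{equation}
\end{thm}

The model is used only to show that $U$ will be small. A user who observes a small $U$ does not need to believe the model. Neither $\Delta_*$ nor $\omega$ has to be known.

The reason for the result is easiest to see when $\eps=\omega=0$. Then \eqref{eq:mcm} says that $\Delta(\phi)D_+(\phi)\ge0$ for all $\phi$. If the product of two linear forms is never negative, the forms are proportional. So $D_+=\lambda\Delta$ with $\lambda\ge0$, and on $\sF$ the difference $P'_+-P'_-$ is $P_+-P_-$ times a factor of at least one. The marginals also agree, so $(P_+,P_-)$ is a mutual contamination of $(P'_+,P'_-)$. The data do not determine the labeled distribution, but they determine it up to mutual contamination, and this does not move the minimizer of the BER \cite{menon}.

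The rate \eqref{eq:rate} is optimal simultaneously in $N$, $\log|\sF|$ and $\Delta_*$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N,m\ge1$ and $\Delta_*\in(0,\frac18]$. Let $|\sX|=2m+2$ and $\sF=\{0,1\}^{\sX}$. There is an instance of \MCM{} with best advantage $\Delta_*$, and with $\gamma_{i,+}$ iid uniform on $[\frac38,\frac58]$, such that for all sufficiently large common bag sizes $n$, every certified learner of level $0.1$ has
\[
U\ge c\min\left\{1,\ \left(\frac{\log|\sF|}{N\Delta_*^2}\right)^{1/4}\right\}
\]
with probability at least $2/3$ on this instance.
\end{thm}

In the worst case over bag sizes, certifying a small excess BER $\alpha$ therefore takes $\Theta(\log|\sF|/(\Delta_*^2\alpha^4))$ bags. The lower bound applies to every learner, including those that use more than second moments.

\subsection{What Else Can Be Certified}

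Theorem \ref{thm:main} fails if we change the performance measure, the number of classes, or the invariance. In the next result, classifiers are maps $\sX\to\sY$ and are compared with the best such map.

\begin{thm}\label{thm:imposs}
Consider any one of the following settings:
\begin{enumerate}
\item[(a)] two classes, \MCM, and the misclassification rate;
\item[(b)] three classes, \MCM, and the BER;
\item[(c)] two classes, \CSM, and the BER.
\end{enumerate}
There are $c>0$ and an instance of the setting, with $|\sX|\le3$ and iid populations, such that for every $N$ and all sufficiently large $n$, every certified learner of level $0.1$ has $U\ge c$ with probability at least $2/3$.
\end{thm}

In the examples for (a) and (b), the classes overlap everywhere. The literature on MCMs excludes this by irreducibility conditions, in order to identify unknown mixing proportions \cite{katz}. A strong condition of that kind has a different effect here: it makes all the class-conditional distributions certifiable.

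\begin{thm}\label{thm:anchor}
Let $L\ge2$ and assume \APM. Suppose that $\sF$ contains \emph{anchors} $(\phi_c)_{c\in\sY}$, meaning that $P_c\phi_c\ge\beta>0$ and $P_y\phi_c=0$ for $y\ne c$. Then on the event $\Omega$,
\[
\sup_{P'\in\sC}\ \max_{f\in\sF,\ y\in\sY}|P'_yf-P_yf|\le C_\beta(\eps+\omega),
\]
where $C_\beta$ depends only on $L$, $p_{\min}$ and $\beta$.
\end{thm}

The learner need not know which functions are anchors, or whether any exist. Consider any loss and any set of predictors whose class-wise losses belong to $\sF$. The rule \eqref{eq:learner}, with the corresponding risk in place of the BER, is again a certified learner. Under \MCM{} with anchors it has $U\le C_\beta\sqrt{\log(|\sF|/\delta)/N}$ on $\Omega$.

\subsection{Consistent Learning when the Invariance Is Unknown}

Even when optimality cannot be certified, it can be attained. Let $L\ge2$, and let $\eta=(\eta_y)$ be the posterior of $P$. For $f=(f_y)\in\sF^L$, define the \emph{balanced quadratic risk}
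\[
R_P(f):=\sum_y\frac{P(\one_y-f_y)^2}{p_y}=R_P(\eta)+\sum_y\frac{P(f_y-\eta_y)^2}{p_y}.
\]
Let $\overline R(f):=\sup_{P'\in\sC}R_{P'}(f)$, and let $\widehat\eta$ minimize $\overline R$ over $\sF^L$. Put $\Lambda:=\operatorname{diag}(p_y)$. For an invertible $L\times L$ matrix $A$, put $A^\sharp:=A^{-\top}\Lambda^{-1}$.

\begin{thm}\label{thm:oracle}
Assume \APM{} and $\eps\le p_{\min}/4$. On the event $\Omega$, for all $f\in\sF^L$ and all invertible $A$,
\begin{equation}\label{eq:oracle}
R_P(\widehat\eta)\le\overline R(\widehat\eta)\le R_P(f)+\frac2N\sum_{i=1}^Nn_i\|A\,Q_if-A^\sharp\gamma_i\|^2+C\eps\big(\|A\|^2+\|A^{-1}\|^2\big).
\end{equation}
For $f=\eta$, the sum vanishes under \CSM{} with $A=\Lambda^{-1/2}$. It also vanishes under \MCM{} with $A=G^{-1/2}$, provided $G:=P\eta\eta^\top$ is invertible.
\end{thm}

The matrix $G$ is invertible exactly when the $P_y$ are linearly independent. Hence, if $\eta\in\sF^L$, one rule has excess risk $O(\eps)$ under \CSM{} and $O(\eps/\lambda_{\min}(G))$ under \MCM, for all bag sizes. No rank condition on the label proportions is needed. In Appendix \ref{app:consist} we deduce universal consistency under both models, for bounded bag sizes and with no condition on $G$.

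The theorem also explains how to repair proportion matching. Take $\Lambda$ as known, and consider
\[
J(f,A):=\frac1N\sum_{i=1}^Nn_i\|A\bar f_i-A^\sharp\widehat\gamma_i\|^2+\Phat\big[f^\top(\Lambda^{-1}-A^\top A)f\big]-\Phat\|A^\sharp e_Y\|^2+L,
\]
where $e_y$ is the $y$th standard basis vector. By \eqref{eq:identity},
\[
\bbE J(f,A)=R_P(f)+\frac1N\sum_{i=1}^N(n_i-1)\|A\,Q_if-A^\sharp\gamma_i\|^2 .
\]
This is the true risk plus an invariance penalty, much as in anchor regression \cite{rothenhausler}. Weighted proportion matching freezes $A=\Lambda^{-1/2}$, and its penalty then need not vanish at $\eta$ under \MCM. Optimizing over $A$ removes this bias.

\section{Conclusion}

The framework of \cite{sz} has a property beyond consistency: when it holds, the data can show that its answer is right, against all alternatives in which each bag is an iid sample. We have found the number of bags this takes, uniformly in the bag size, and shown where the property ends. Two questions remain open. Our lower bounds take the bag size large for a given $N$, and faster rates may be possible when $N$ is very large compared with the bag size. Also, our rules search over $\sF$, and we make no claim about computational efficiency.

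\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition \ref{prop:set}}

Fix $f_1,\dots,f_{L+1}\in\sF$. Let $Z_1,\dots,Z_{2L+1}$ list the functions $f_j$ and $-\one_y$, so that $g=\sum_k\theta_kZ_k$ with $\theta=(a,b)$. Define vectors $m(g),\zeta(g)\in\R^N$, both linear in $g$, by
\[
m_i(g):=\sqrt{n_i}\,Q_ig,\qquad \zeta_i(g):=\sqrt{n_i}\,(\bar g_i-Q_ig).
\]
Let $\Pi$ be the orthogonal projection onto the span of the vectors $m(Z_k)$. This subspace is nonrandom and has dimension at most $2L+1$.

By Hoeffding's lemma, each $\zeta_i(Z_k)$ is sub-Gaussian with variance proxy $1/4$. The bags are independent, so the same is true of $\langle u,\zeta(Z_k)\rangle$ for any fixed unit vector $u$. The products $\zeta_i(Z_k)\zeta_i(Z_l)$ are independent over $i$, and their sub-exponential norms are bounded by an absolute constant. By the inequalities of Bernstein and Hoeffding \cite[Ch.~2]{vershynin}, each of the bounds
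\[
\Big|\frac1N\sum_i\big(\zeta_i(Z_k)\zeta_i(Z_l)-\operatorname{Cov}_{Q_i}(Z_k,Z_l)\big)\Big|\le c\Big(\sqrt{\frac tN}+\frac tN\Big),\qquad
\langle u,\zeta(Z_k)\rangle^2\le t,\qquad
|(\Phat-P)\psi|\le\sqrt{\frac tN}
\]
fails with probability at most $2e^{-t}$, where $c$ is absolute. Take a union bound over the tuples $(f_j)$, the indices $k,l$, an orthonormal basis of the range of $\Pi$, and $\psi\in\Psi$. It suffices to take $t$ to be a multiple, depending only on $L$, of $\log(|\sF|/\delta)$.

Write $V(g):=\frac1N\sum_i\operatorname{Var}_{Q_i}(g)$. For $c_L$ large enough, we obtain an event $\Omega$ of probability at least $1-\delta$ on which, for all $g$ and $\psi$,
\[
\Big|\frac{\|\zeta(g)\|^2}{N}-V(g)\Big|+\frac{2\|\Pi\zeta(g)\|^2}{N}\le\eps\|\theta\|^2,\qquad |(\Phat-P)\psi|\le\eps .
\]
Now $N\Shat(g)=\|m\|^2+2\langle m,\Pi\zeta\rangle+\|\zeta\|^2$ and $\|m\|^2=NK(g)$. Also $2|\langle m,\Pi\zeta\rangle|\le\frac12\|m\|^2+2\|\Pi\zeta\|^2$. Therefore
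\[
V(g)+\tfrac12K(g)-\eps\|\theta\|^2\le\Shat(g)\le V(g)+\tfrac32K(g)+\eps\|\theta\|^2 .
\]
We have $Pg^2=V(g)+\frac1N\sum_i(Q_ig)^2$. Since $n_i\ge2$, this lies between $V(g)$ and $V(g)+\frac12K(g)$. Hence
\[
Pg^2-\eps\|\theta\|^2\le\Shat(g)\le Pg^2+2K(g)+\eps\|\theta\|^2 .
\]
The left inequality shows that $P\in\sC$. For $P'\in\sC$, we have $|(P'-P)\psi|\le2\eps$, and the right inequality gives $(P'-P)g^2\le2K(g)+2\eps\|\theta\|^2$. Finally,
\[
(P'-P)g^2=(P'-P)\phi^2+\sum_y(p'_y-p_y)b_y^2-2\sum_yb_yD_y(\phi).
\]
The first two terms are at most $2(L+1)\eps\|a\|^2$ and $2\eps\|b\|^2$ in absolute value. This proves \eqref{eq:master}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

On $\Omega$ we have $P\in\sC$, so $U$ bounds the excess BER. It remains to bound $U$ on $\Omega$. Put $\tau:=(\eps+\omega)/\Delta_*$, and note that $\eps\le\tau$. Since $U\le1$, we may assume $\tau\le p_{\min}/4$. Then every $P'\in\sC$ has class probabilities at least $p_{\min}/2$.

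Fix $P'\in\sC$. We have $D_+(\phi)+D_-(\phi)=(P'-P)\phi=O(\eps\|a\|)$, so \eqref{eq:mcm} becomes
\begin{equation}\label{eq:product}
\Delta(\phi)\,D_+(\phi)\ge-C(\eps+\omega)\|a\|^2 .
\end{equation}
Let $f_*\in\sF$ attain $\Delta_*$, and let $f\in\sF$. Put $\alpha:=\Delta(f)/\Delta_*$ and $h:=f-\alpha f_*$. Then $\Delta(h)=0$, and $|\alpha|\le1$ because $\sF$ is closed under complements. For $s\ge0$, apply \eqref{eq:product} to $\phi=f_*-sh$ and divide by $\Delta(\phi)=\Delta_*$:
\[
D_+(f_*)-sD_+(h)\ge-C\tau(1+s^2).
\]
Take first $s=0$. Then take $s=\tau^{-1/2}$ and use $D_+(f_*)\le1$. This gives
\[
D_+(f_*)\ge-C\tau,\qquad D_+(h)\le C\sqrt\tau .
\]
Let $M(\phi):=\operatorname{Cov}_{P'}(\phi,\one_+)$. Since $\operatorname{Cov}_P(\phi,\one_+)=p_+p_-\Delta(\phi)$, we have
\[
M(\phi)=p_+p_-\Delta(\phi)+D_+(\phi)+O(\eps\|a\|).
\]
Thus $M(f_*)\ge-C\tau$ and $M(h)\le C\sqrt\tau$. It follows that
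\begin{equation}\label{eq:regret}
\sE_{P'}(f_*)-\sE_{P'}(f)=\frac{M(f)-M(f_*)}{2p'_+p'_-}=\frac{M(h)-(1-\alpha)M(f_*)}{2p'_+p'_-}\le C\sqrt\tau .
\end{equation}
Since $P'$ and $f$ were arbitrary, $U\le U(f_*)\le C\sqrt\tau$. \qed

\subsection{Proof of Theorem \ref{thm:anchor}}

Here constants may also depend on $\beta$. Put $\tau:=\eps+\omega$. We may assume $\tau\le p_{\min}/4$. Fix $P'\in\sC$ and $c\in\sY$.

Applying \eqref{eq:mcm} to $\phi_c$ gives $D_c(\phi_c)\ge-C\tau$. For $y\ne c$, we have $D_y(\phi_c)=P'(\phi_c\one_y)\ge0$. These $L$ numbers sum to $(P'-P)\phi_c\le2\eps$. Hence $|D_y(\phi_c)|\le C\tau$ for all $y$ and $c$.

Given $f\in\sF$, put $h:=f-\sum_c(P_cf/P_c\phi_c)\phi_c$. Its coefficients are at most $1/\beta$ in absolute value, and $P_yh=0$ for every $y$. Applying \eqref{eq:mcm} to $\phi_c\pm h$ gives $D_c(\phi_c)\pm D_c(h)\ge-C\tau$. So $|D_c(h)|\le C\tau$, and by linearity $|D_c(f)|\le C\tau$. Finally,
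\[
P'_cf-P_cf=\frac{D_c(f)-(p'_c-p_c)P_cf}{p'_c}=O(\tau).\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:oracle}}

The first inequality holds because $P\in\sC$. For $P'\in\sC$, expanding the squares and using $|(P'-P)\psi|\le2\eps$ gives
\[
R_{P'}(f)-R_P(f)=-2\sum_y\frac{D_y(f_y)}{p_y}+O(\eps).
\]
For each row $r$, apply \eqref{eq:master} with $\phi=(Af)_r$ and $b_y=A^\sharp_{ry}$, and sum over $r$. Because $A^\top A^\sharp=\Lambda^{-1}$, the left sides sum to $\sum_yD_y(f_y)/p_y$. Therefore
\[
\sum_y\frac{D_y(f_y)}{p_y}\ge-\frac1N\sum_in_i\|A\,Q_if-A^\sharp\gamma_i\|^2-C\eps(\|A\|^2+\|A^{-1}\|^2).
\]
Since $\|A\|^2+\|A^{-1}\|^2\ge2$ and $\overline R(\widehat\eta)\le\overline R(f)$, this proves \eqref{eq:oracle}.

Under \CSM{} we have $Q_i\eta=\gamma_i$, and $A=\Lambda^{-1/2}$ satisfies $A^\sharp=A$. Under \MCM{} we have $P_y\eta=P(\eta_y\eta)/p_y=G\Lambda^{-1}e_y$, so $Q_i\eta=G\Lambda^{-1}\gamma_i$. With $A=G^{-1/2}$, both $A\,Q_i\eta$ and $A^\sharp\gamma_i$ equal $G^{1/2}\Lambda^{-1}\gamma_i$. \qed

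\section{Proofs of the Lower Bounds}

\subsection{The Large-Bag Limit}

Let $\sX$ be finite. Let $T$ and $W$ be vectors of $r$ and $q$ additive functions such that $(1,T,W)$ is a basis of the space of additive functions. Let $\Theta\subset\R^r$ be a compact box with nonempty interior. Let $(Q_t)_{t\in\Theta}$ be strictly positive distributions on $\sX\times\sY$, affine in $t$, with
\[
Q_tT=t,\qquad Q_tW=0 .
\]
Fix a linear map $\xi\mapsto H_\xi$ from $\R^q$ to signed measures such that $H_\xi(1,T,W)=(0,0,\xi)$.

Given a matrix $\Gamma\succeq0$, generate a population as follows. Draw $t$ uniformly from $\Theta$ and, independently, $\xi\sim\mathcal N(0,\Gamma)$. Use $Q_t+n^{-1/2}H_\xi$ if this is a probability distribution, and $Q_t$ otherwise. We call this the \emph{ensemble} $(Q_t,\Gamma)$. Its \emph{limit law} $\mu$ is the law of $(t,w)$, where $t$ is uniform on $\Theta$ and
\[
w\mid t\ \sim\ \mathcal N\big(0,\ Q_tWW^\top+\Gamma\big).
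\]

\begin{lemma}\label{lem:limit}
There are Markov kernels $\mathsf K_n$, depending only on $(T,W)$, such that for every ensemble the total variation distance between $\mu\mathsf K_n$ and the law of an observed bag of size $n$ tends to zero.
\end{lemma}

\begin{proof}
Let $V\in\mathbb Z^{r+q}$ count the occurrences in the bag of all feature values but one and all labels but one. The bag mean of $(T,W)$ is an invertible affine function of $V/n$. Add to $V$ an independent uniform point of $(-\frac12,\frac12)^{r+q}$, and let $(\widetilde T,\widetilde W)$ be the resulting value of this function.

From $(\widetilde T,\sqrt n\widetilde W)$ one recovers $V$ by rounding. Given $V$, the features appear in uniformly random order, by exchangeability. These two steps define $\mathsf K_n$, with an arbitrary output for infeasible counts. It suffices to show that $(\widetilde T,\sqrt n\widetilde W)$ converges to $\mu$ in total variation.

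Condition on $(t,\xi)$. Then $V$ is a sum of $n$ iid bounded vectors, and the population converges to $Q_t$. For large $n$, a summand takes the value $0$, and each standard basis vector, with probability bounded below. So its characteristic function has modulus at most $e^{-c\|u\|^2}$ for $u\in[-\pi,\pi]^{r+q}$, with $c>0$ independent of $n$. Fourier inversion and dominated convergence show that the density of
\[
\big(\sqrt n(\widetilde T-t),\ \sqrt n\widetilde W-\xi\big)
\]
converges pointwise to that of $(G_1,G_2)\sim\mathcal N(0,\operatorname{Cov}_{Q_t}(T,W))$. This covariance is nonsingular because $Q_t$ is strictly positive. By Scheff\'e's lemma, the convergence holds in total variation.

Integrating over $(t,\xi)$, we find that the law of $(\widetilde T,\sqrt n\widetilde W)$ is within $o(1)$ of the law of $(t+G_1/\sqrt n,\ \xi+G_2)$. The triple $(t,G_1,\xi+G_2)$ has a Lebesgue density. The map $(t,u,w)\mapsto(t+u/\sqrt n,u,w)$ changes this density by $o(1)$ in $L^1$, by continuity of translation and dominated convergence. Since $(t,\xi+G_2)\sim\mu$, the lemma follows.
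\end{proof}

Below, $N$ is fixed, the $N$ populations are drawn independently from an ensemble, and $n\to\infty$. The pooled distribution is then $Q_{\bar t}+o(1)$ in probability, where $\bar t\in\Theta$ is the average of the $t_i$. The guarantee of a certified learner applies conditionally on the populations. All $o(1)$ terms are uniform over learners.

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Construction.} Write $x=(\sigma,k)$ with $\sigma\in\{\pm1\}$ and $k\in\{0,\dots,m\}$, and let $I_k$ be the indicator of block $k$. Put $\pi_0=\frac12$, $\pi_k=\frac1{2m}$ for $k\ge1$, and $\beta:=2\Delta_*\le\frac14$. For $t\in\Theta:=[-\frac14,\frac14]$ and $z\in\R^{m+1}$, define
\[
Q^z_t(\sigma,k,y):=\frac{\pi_k}4\big(1+ty+\beta t\sigma I_0+z_k\sigma y\big).
\]
The marginals of $x$ and of $y$ do not depend on $z$. Take $T=y$, and let $W$ consist of
\[
W_0=\sigma I_0-\tfrac\beta2y,\qquad W_k=\sigma I_k,\qquad W'_k=I_k-\pi_k\qquad(1\le k\le m).
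\]
Then $(1,T,W)$ is a basis of the additive functions, $Q^z_tT=t$, and $Q^z_tW=0$.

The \emph{null} ensemble has $z=(\beta,0,\dots,0)$ and $\Gamma=0$. Its populations factor as $\frac{\pi_k}4(1+ty)(1+\beta\sigma yI_0)$. So \MCM{} holds, with $\gamma_{+}=(1+t)/2$ and best advantage $\beta/2=\Delta_*$. This is the instance in the theorem.

Set
\[
\rho:=\min\Big\{\frac14,\ \Big(\frac1{20\beta}\sqrt{\frac mN}\Big)^{1/2}\Big\}.
\]
For $v\in\{\pm1\}^m$, the \emph{alternative} ensemble $v$ has $z=(\beta+\frac18,\rho v_1,\dots,\rho v_m)$ and $\Gamma=\beta uu^\top$. Here $u$ has entry $\frac14$ at $W_0$, entry $\rho v_k/m$ at $W_k$, and entry $0$ at $W'_k$. All the distributions $Q^z_t$ used are strictly positive.

\emph{The limit laws.} The matrix $Q^z_tWW^\top$ depends on $z$ only through $Q^z_t(\sigma I_ky)=\pi_kz_k$. Passing from the null to alternative $v$ lowers its $(W_0,W_0)$ entry by $\beta/16$ and its $(W_0,W_k)$ entries by $\beta\rho v_k/(4m)$. Nothing else changes. The matrix $\Gamma$ restores these entries exactly, and adds $\beta\rho^2v_kv_l/m^2$ to the $(W_k,W_l)$ entry.

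Under the null, $(W_1,\dots,W_m)$ has covariance $I/(2m)$ and is uncorrelated with the rest of $W$, for every $t$. After rescaling these $m$ coordinates, the limit laws are therefore
\[
\mu_0=\nu\otimes\mathcal N(0,I),\qquad \mu_v=\nu\otimes\mathcal N(0,I+\theta vv^\top/m),\qquad\theta:=2\beta\rho^2,
\]
with a common factor $\nu$. Note that $\mu_v=\mu_{-v}$, that $\theta\le\frac1{32}$, and that $N\theta^2/m\le\frac1{100}$.

A Gaussian integral gives
\[
\int\frac{d\mu_v}{d\mu_0}\frac{d\mu_{v'}}{d\mu_0}\,d\mu_0=\big(1-\theta^2\langle v,v'\rangle^2/m^2\big)^{-1/2}.
\]
Let $v,v'$ be independent and uniform. We have $(1-s)^{-1/2}\le e^s$ for $s\in[0,\frac12]$, and $\langle v,v'\rangle/\sqrt m$ is sub-Gaussian with variance proxy $1$. Hence
\[
1+\chi^2\big(\bbE_v\mu_v^{\otimes N}\,\big\|\,\mu_0^{\otimes N}\big)\le\bbE\exp\Big(\frac{N\theta^2\langle v,v'\rangle^2}{m^2}\Big)\le\Big(1-\frac{2N\theta^2}m\Big)^{-1/2}\le1.011 .
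\]
The total variation distance between these two laws is thus less than $0.06$.

\emph{The excess risk.} Under $Q^z_t$, the BER of $f$ equals $\frac12-\operatorname{Cov}(f,y)/(1-t^2)$. Block $k\ge1$ contributes $\frac12\pi_kz_kd_k(f)$ to the covariance, where $d_k(f):=f(1,k)-f(-1,k)\in[-1,1]$. The best classifier optimizes each block separately. So for the $z$ of alternative $v$, and every $t$, the excess BER of $f$ is at least
\[
\frac\rho4\Big(1-\frac{\langle v,d(f)\rangle}m\Big).
\]

\emph{Conclusion.} Let $\bbP_0$ refer to the null, and $\bbP_1$ to the alternative with $v$ uniform. The learner is certified, so
\[
\bbP_1\big(U<\rho/5,\ \langle v,d(\fhat)\rangle\le0\big)\le0.1+o(1).
\]
By Lemma \ref{lem:limit} and $\mu_v=\mu_{-v}$, the same bound holds with $\langle v,d(\fhat)\rangle\ge0$. Thus $\bbP_1(U<\rho/5)\le0.2+o(1)$. Applying Lemma \ref{lem:limit} again gives $\bbP_0(U<\rho/5)\le0.26+o(1)$. Since $\log_2|\sF|=2m+2\le4m$, the theorem follows. \qed

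\subsection{Proof of Theorem \ref{thm:imposs}}

In each case we give a family $Q_t$ that satisfies the stated invariance, and a signed measure $H$ whose two marginals vanish, such that
\begin{equation}\label{eq:hidden}
H\big(\phi(x)b_y\big)\ge0\qquad\text{whenever $\phi(x)-b_y$ lies in the span of $W$.}
\end{equation}
Since $H(\phi-b)^2=-2H(\phi b)$, the matrix $\Gamma:=-H(WW^\top)$ is positive semidefinite. The ensembles $(Q_t,0)$ and $(Q_t+H,\Gamma)$ then have the same limit law. Call their distributions $\bbP_0$ and $\bbP_1$.

We also give a parameter $t_0$ at which $Q_{t_0}$ and $Q_{t_0}+H$ are strictly positive, and a point $x_*$ at which their optimal labels are unique and different. Let $y_*$ be the optimal label under $Q_{t_0}$, and let $\Theta$ be a small box around $t_0$. By continuity, there is $c>0$ such that, in both families and for all $t\in\Theta$, these labels remain optimal and any other label at $x_*$ costs at least $2c$. A certified learner therefore satisfies
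\[
\bbP_0(U<c,\ \fhat(x_*)\ne y_*)\le0.1,\qquad \bbP_1(U<c,\ \fhat(x_*)=y_*)\le0.1+o(1).
\]
Lemma \ref{lem:limit} gives $\bbP_0(U<c)\le0.2+o(1)$, as required. It remains to give the examples.

(a) Let $\sX=\sY=\{\pm1\}$, $Q_t(x,y)=\frac14(1+ty)(1+xy/8)$, and $t_0=\frac14$. Take $T=y$, $W=x-y/8$, and $H(x,y)=xy/16$. Then $H(xy/8)>0$, which gives \eqref{eq:hidden}. At $x_*=-1$, the masses of the labels $(+1,-1)$ are $(35,27)/128$ under $Q_{t_0}$ and $(27,35)/128$ under $Q_{t_0}+H$.

(b) Let $\sX=\sY=\mathbb Z_3$, $w=(5,4,3)/12$, and $h=(-1,2,-1)/12$. Let $P_y(x)=w(x-y)$ and $Q_t(x,y)=\gamma_yP_y(x)$, where $t=(\gamma_0,\gamma_1)$ and $t_0=(\frac13,\frac13)$. Take $T=(\one_0,\one_1)$, let $W$ be a basis of the functions $\phi(x)-P_y\phi$, and let $H(x,y)=h(x-y)/3$. Put $a(j):=\sum_y\phi(y+j)\phi(y)$, so that $a(1)=a(2)$. Then
\[
3H(\phi\,P_y\phi)=\sum_{j,l}h(j)w(l)a(j-l)=(a(0)-a(1))\langle h,w\rangle+a(1)\sum_jh(j)=0 .
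\]
At $t_0$, the BER-optimal label at $x$ is $x$ under $Q_{t_0}$. It is $x-1$ under $Q_{t_0}+H$, because $w+h=(4,6,2)/12$.

(c) Let $\sX=\{1,2,3\}$, $\eta_+=(5,9,10)/16$, and $h=(1,-5,4)/16$. Let $Q_t$ have posterior $\eta_+$ and feature marginal $(t_1,t_2,1-t_1-t_2)$, with $t_0=(\frac13,\frac13)$. Let $T$ be the indicators of $x=1$ and $x=2$, let $W=\eta_+(x)-\one_+$, and let $H(x,y)=yh(x)/3$. Condition \eqref{eq:hidden} holds because $\langle h,\eta_+\rangle=0$. At $t_0$ the classes are equally likely, so the BER-optimal rule thresholds the posterior at $\frac12$. At $x_*=2$ the posterior is $9/16$ under $Q_{t_0}$ and $4/16$ under $Q_{t_0}+H$. \qed

\section{Infinite Classes}\label{app:infinite}

A classifier trained on other bags, by any method, can be certified against an infinite class. Let $L=2$, and let $\sF$ be a countable class of $[0,1]$-valued functions that is closed under complements. We use the complexity condition of \cite{sz}, with absolute values.
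\begin{description}
\item[(SR)] For all points $x_j$ and weights $a_j$, we have $\bbE\sup_{f\in\sF}|\sum_j\sigma_ja_jf(x_j)|\le B\|a\|$, where the $\sigma_j$ are independent random signs.
\end{description}
It holds with $B=O(\sqrt d)$ for classes of VC dimension $d$. By \cite{sz} and contraction, it also holds for bounded Lipschitz transforms of kernel balls and of norm-bounded two-layer networks.

Fix $f_0\in\sF$ before seeing the bags. Let $\sC_f$ be the set of Definition \ref{def:set} for the class $\{f_0,1-f_0,f,1-f\}$, and let
\[
U_0:=\max\Big\{0,\ \sup_{f\in\sF}\sup_{P'\in\sC_f}\big[\sE_{P'}(f_0)-\sE_{P'}(f)\big]\Big\}.
\]

\begin{thm}\label{thm:infinite}
Under \APM, $\sE_P(f_0)-\inf_{\sF}\sE_P\le U_0$ with probability at least $1-\delta$. Suppose also that \MCM{} holds, that \SR{} holds with $1\le B\le\sqrt N$, and that $\Delta_*:=\sup_\sF\Delta>0$. Then
\[
\bbE U_0\le C\,\frac{\Delta_*-\Delta(f_0)}{\Delta_*}+C\left(\frac{B^2\log(eN/B^2)+\log(1/\delta)}{N\Delta_*^2}\right)^{1/4}.
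\]
\end{thm}

\begin{proof}
Take $f_k\in\sF$ with $\sE_P(f_k)\to\inf_\sF\sE_P$. Each event $\{P\in\sC_{f_k}\}$ has probability at least $1-\delta$. So with at least that probability infinitely many of them occur, which proves the first claim.

Now assume \MCM{} and \SR. Put $g_f:=f(x)-P_yf$ and $\sG:=\{g_f,\ (g_f+g_{f_0})/2: f\in\sF\}$. Let $\Xi$ be the supremum of $|\Shat(g)-Pg^2|$ over $g\in\sG$ and of $|(\Phat-P)\psi|$ over $\psi\in\{f,f^2,ff_0,\one_y\}$. Put $\eps':=\Xi+\sqrt{\log(4/\delta)/N}$.

By polarization, $|\Shat(g)-Pg^2|\le C\Xi\|a\|^2$ for $g=a_1g_{f_0}+a_2g_f$. The last step of the proof of Proposition \ref{prop:set} then gives \eqref{eq:product} for $P'\in\sC_f$ and $\phi$ in the span of $f_0$ and $f$, with $\eps'$ in place of $\eps+\omega$. We may assume $\Delta(f_0)\ge\Delta_*/2$. Repeat Section \ref{app:main} with $f_0$ in place of $f_*$ and $\alpha=\Delta(f)/\Delta(f_0)\in[-2,2]$. The only new case is $\alpha>1$. There the term $(\alpha-1)M(f_0)$ in \eqref{eq:regret} is at most $(\Delta_*-\Delta(f_0))/\Delta(f_0)$. Hence
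\[
U_0\le C\,\frac{\Delta_*-\Delta(f_0)}{\Delta_*}+C\sqrt{\eps'/\Delta_*}.
\]
Let $s:=\lceil B^2\rceil$ and $\lambda:=\log(eN/s)$. By Jensen's inequality, it suffices to prove $\bbE\Xi\le C\sqrt{s\lambda/N}$.

The terms involving $\psi$ contribute $O(B/\sqrt N)$, by symmetrization and contraction \cite{lt}. For the quadratic terms we separate the largest coordinates, as in \cite{alpt}. Every $g\in\sG$ has $|g|\le1$ and $Q_ig=0$. So $\Shat(g)=\|\zeta(g)\|^2/N$ and $\bbE\Shat(g)=Pg^2$. The class $\sG$ satisfies \SR{} on $\sX\times\sY$ with constant $B+2$.

For a fixed unit vector $u$, the variable $\sup_g|\langle u,\zeta(g)\rangle|$ has mean $O(B)$ by symmetrization. It is sub-Gaussian about its mean, with an absolute constant, by McDiarmid's inequality. Let
\[
Z:=\sup_{g\in\sG}\ \max_{|I|=s}\Big(\sum_{i\in I}\zeta_i(g)^2\Big)^{1/2}.
\]
Taking a $\frac12$-net of the unit sphere of each $\R^I$, with at most $\binom Ns5^s$ points in total, gives $\bbE Z^2\le Cs\lambda$.

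For each $g$, all but the $s$ largest of the $|\zeta_i(g)|$ are at most $Z/\sqrt s$. So replacing each $\zeta_i^2$ by $\min(\zeta_i^2,Z^2/s)$ changes any signed sum of them by at most $Z^2$. The truncated square is $2Z/\sqrt s$-Lipschitz. Symmetrize over the bags, apply contraction conditionally on the data, and then use the Cauchy--Schwarz inequality:
\[
N\,\bbE\sup_g|\Shat(g)-Pg^2|\le2\,\bbE Z^2+8\,\bbE\Big[\frac Z{\sqrt s}\sup_g\Big|\sum_i\sigma_i\zeta_i(g)\Big|\Big]\le Cs\lambda+CB\sqrt{\lambda N}.
\]
Since $s\lambda\le N$, the claim follows.
\end{proof}

\section{Consistency}\label{app:consist}

Suppose the $\sigma$-field of $\sX$ is countably generated. Choose increasing finite classes $\sF_N$, closed under complements, with $\log|\sF_N|=o(N)$. Let their union consist of all simple functions with rational values in $[0,1]$ over a countable generating algebra. This union is dense, among $[0,1]$-valued functions, in $L^2$ of every probability measure on $\sX$. Let $\widehat\eta$ be the rule of Theorem \ref{thm:oracle} with $\sF=\sF_N$ and $\delta=1/N$.

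\begin{thm}\label{thm:consist}
Let the populations $Q_1,Q_2,\dots$ be iid and the bag sizes bounded. Suppose $\bar P:=\bbE Q_1$ has positive class probabilities, and let $\eta$ be its posterior. Assume that either $Q_1$ almost surely has the class-conditional distributions of $\bar P$, or $Q_1$ almost surely has posterior $\eta$. Then, in probability,
\[
\bar P\|\widehat\eta-\eta\|^2\to0\qquad\text{and}\qquad\overline R(\widehat\eta)\to R_{\bar P}(\eta).
\]
\end{thm}

In particular, the plug-in classifiers are consistent for both the BER and the misclassification rate.

\begin{proof}
In this proof, $\Lambda$, $G$ and $A^\sharp$ are defined from $\bar P$. We have $\eps\to0$ and $\bbP(\Omega)\to1$. By Hoeffding's inequality and a union bound, the pooled class probabilities converge to those of $\bar P$, and $\max_{f\in\sF_N^L}|R_P(f)-R_{\bar P}(f)|\to0$ in probability.

Let $n$ bound the bag sizes. Fix $f\in\bigcup_N\sF_N^L$ and an invertible $A$. By \eqref{eq:oracle} and the law of large numbers, up to terms that tend to zero in probability,
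\[
R_{\bar P}(\eta)\le R_{\bar P}(\widehat\eta)\le\overline R(\widehat\eta)\le R_{\bar P}(f)+2n\,\bbE\|A\,Q_1f-A^\sharp\gamma_1\|^2 .
\]
The right side is continuous in $f\in L^2(\bar P)$, because $\bbE\|Q_1(f-f')\|^2\le\bar P\|f-f'\|^2$. By density, it suffices to make the last term arbitrarily small at $f=\eta$.

With a shared posterior, it is zero for $A=\Lambda^{-1/2}$. With shared class-conditional distributions, take $A=(G+\lambda I)^{-1/2}$ for $\lambda>0$. Then
\[
A\,Q_1\eta-A^\sharp\gamma_1=(AG-A^{-1})\Lambda^{-1}\gamma_1=-\lambda A\Lambda^{-1}\gamma_1,
\]
whose norm is at most $\sqrt\lambda\,\|\Lambda^{-1}\|$. Let $\lambda\to0$. Finally, $\bar P\|\widehat\eta-\eta\|^2\le R_{\bar P}(\widehat\eta)-R_{\bar P}(\eta)$.
\end{proof}

\end{document}
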